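\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\aff}{aff}

\title{A Logarithmic Batch Suffices for Meta-Stackelberg Adaptation in Generic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a meta-Stackelberg equilibrium, a defender commits to a rule that turns $N$ observed trajectories into a policy. An attacker of hidden type then picks one policy, which both generates those trajectories and meets the adapted defense. We ask what the best such rule achieves in a finite, strictly competitive Bayesian Markov game with unobserved rewards. Its value tends to the Aumann--Maschler value, the convexification of the non-revealing value, at the worst-case rate $\Theta(N^{-1/2})$. Our main result is that this rate is exceptional. If every state is visited with positive probability, then for generic rewards and prior the gap is $e^{-\Omega(N)}$, for any number of states, actions and types. A batch of $O(\log\varepsilon^{-1})$ trajectories therefore gives accuracy $\varepsilon$. On open sets of games we show that the exponential order is optimal, that every plug-in rule loses $\Omega(1/N)$, and that every rule loses $\Omega(1/N)$ when the attacker can avoid a state.
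\end{abstract}

\section{Introduction}

A server in federated learning rarely knows what its attacker wants. The same malicious updates may serve one backdoor or another, and the server cannot measure the success of a backdoor whose trigger it has never seen. Pan et al.~\cite{pan} model this situation as a Bayesian Stackelberg Markov game (BSMG) and introduce the \emph{meta-Stackelberg equilibrium} (meta-SE). The defender commits to a meta policy $\theta$ and an adaptation mapping $\Psi$. It collects a batch of trajectories with $\theta$ and then plays the policy returned by $\Psi$. The attacker knows the commitment, so it can shape the batch, but it must use the same policy before and after adaptation.

The definition of meta-SE optimizes over $\Psi$. The analysis in \cite{pan,li}, however, fixes $\Psi$ to be a gradient step and studies how to find a stationary $\theta$. This leaves a question about the equilibrium itself: \emph{what is optimal adaptation worth, and how large a batch does it need?}

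The first half has a classical answer. Attack types can hide by pooling on a common policy, so the limit is the Aumann--Maschler value of repeated games with incomplete information \cite{am}. That theory also suggests an answer to the second half. Its general rate is $N^{-1/2}$ and is tight \cite{zamir}, and rates of order $1/N$ are known under special structure \cite{mp,sandomirskiy}. Statistics points the same way. The correct defense can depend continuously on the attack policy with no margin for error, and that policy can be estimated only to accuracy $N^{-1/2}$.

We show that the typical rate is exponential. The defender's payoff depends on the \emph{mean} of its adapted policy, so bias matters and variance does not. A polynomial function of the attack policy can be estimated without bias. The main work is to prove that in a generic game an exactly correct defense can be chosen, locally, as a polynomial of degree two.

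\textbf{Our contributions} are listed below. Earlier work is discussed in Appendix~\ref{app:related}.
\begin{itemize}
\item We identify the large-batch limit of the meta-SE value and its worst-case rate (Theorem~\ref{thm:limit}, Proposition~\ref{prop:lower}(a)).
\item We prove that generic games admit local quadratic responses at every attack policy (Theorem~\ref{thm:structure}).
\item We give a debiased adaptation rule with error $e^{-\Omega(N)}$, uniformly over types and attack policies (Theorem~\ref{thm:main}). Used online, it has bounded total loss (Corollary~\ref{cor:online}).
\item We show on open sets of games that the exponential order cannot be improved, that plug-in adaptation does not attain it, and that our assumption on transitions cannot be dropped (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Model Formulation}

\subsection{Bayesian Stackelberg Markov Game}

We study a tabular version of the game in \cite{pan}.
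\begin{itemize}
\item The finite state space $S=S_1\sqcup\dots\sqcup S_H$ is layered by round. At $s$, the defender and the attacker have finite action sets $A_s$ and $B_s$. An initial distribution on $S_1$ and a kernel $\mathcal T$ from each layer to the next are fixed.
\item The attacker's private type $\xi$ lies in a finite set $\Xi$. It has a prior $Q$ of full support.
\item Policies are Markov: $x\in X=\prod_s\Delta(A_s)$ for the defender and $y\in Y=\prod_s\Delta(B_s)$ for the attacker. The probability of visiting $s$ is $\rho_{x,y}(s)$.
\item The defender's rewards $r=(r_\xi(s,a,b))$ form an array in $\R^D$, where $D=|\Xi|\sum_s|A_s||B_s|$. Discounting is absorbed into $r$. The defender's utility is
\[
J_\xi(x,y)=\sum_{s,a,b}\rho_{x,y}(s)\,x_s(a)\,y_s(b)\,r_\xi(s,a,b).
\]
\end{itemize}
We write $J=(J_\xi)_{\xi\in\Xi}$ and compare vectors coordinatewise. The map $J$ is a polynomial, and we extend it to the affine hull of $X\times Y$. It is affine in each layer $(x_s)_{s\in S_t}$ separately.

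\subsection{Threat Model}

\textbf{Attack objective.} The game is strictly competitive, as in \cite[Assumption 4.3]{pan}. Thus type $\xi$ minimizes $J_\xi$.

\textbf{Defender's information.} The defender knows the model but not $\xi$. As in \cite{pan}, a trajectory $\tau=(s^t,a^t,b^t)_{t\le H}$ records the states and both players' actions. We take the type-dependent rewards to be unobserved. This agrees with \cite{li}, where the server cannot evaluate its true reward online.

\section{Meta-Stackelberg Value}

The following is the optimal value in \cite[Definition 3.1]{pan} for a batch of size $N$.

\begin{definition}[Meta-Stackelberg value]
Let
\[
V_N=\sup_{\theta\in X,\ \Psi}\ \sum_{\xi}Q_\xi\min_{y\in Y}\E\,J_\xi\big(\Psi(\tau^1,\dots,\tau^N),y\big),
\]
where the $\tau^i$ are independent trajectories under $(\theta,y)$ and $\Psi$ is any map from batches to $X$.
\end{definition}

Gradient steps on a surrogate reward are particular choices of $\Psi$. To describe the optimum, let
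\[
u(p)=\min_{y\in Y}\max_{x\in X}p\cdot J(x,y),\qquad p\in\Delta(\Xi),
\]
be the value when all types use one policy. Let $\vex u$ be the largest convex function below $u$, and put $V_\infty=\vex u(Q)$. A \emph{target} is a vector $\ell\in\R^\Xi$ such that
\[
p\cdot\ell\le u(p)\ \text{ for all }p,\qquad Q\cdot\ell=V_\infty .
\]
Targets exist because $\vex u$ has a supporting hyperplane at the interior point $Q$. By the minimax theorem, each target has an \emph{exact response}: a map $x(\cdot):Y\to X$ with $J(x(y),y)\ge\ell$ for all $y$. A \emph{plug-in rule} outputs $x(\hat y)$, where $x(\cdot)$ is an exact response and $\hat y$ is the empirical attack policy.

\begin{theorem}\label{thm:limit}
Every game has a constant $C$ such that $0\le V_\infty-V_N\le C/\sqrt N$ for all $N\ge1$. Plug-in rules with a uniform meta policy achieve the upper bound.
\end{theorem}

This transfers the Aumann--Maschler formula to meta-SE, and its proof is short. It supplies the benchmark for our main result.

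\section{Debiased Meta-Adaptation}

\subsection{Adaptation via Local Quadratic Responses}

\begin{definition}[Local quadratic response]\label{def:lqr}
Fix a target $\ell$. A \emph{local quadratic response} at $y^\circ\in Y$ consists of a neighborhood $U$ of $y^\circ$ in $Y$ and a map $\chi:\aff Y\times\aff Y\to\aff X$, affine in each argument, such that
\[
\chi(U\times U)\subseteq X,\qquad J\big(\chi(y,y),y\big)\ge\ell\quad\text{for all }y\in U.
\]
\end{definition}

If these exist at every point, finitely many of them cover $Y$. The defender then adapts in three steps (Algorithm~\ref{alg} in Appendix~\ref{app:algo}). \textbf{Step 1, sample splitting}: form $2H+1$ independent estimates of $y$. \textbf{Step 2, localization}: use one estimate to select a local response $\chi$. \textbf{Step 3, debiasing}: compute each layer of the policy by applying $\chi$ to its own pair of estimates.

\subsection{Sufficiency of Quadratic Responses in Generic Games}

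\begin{assumption}[Coverage]\label{ass:cov}
There is $\rho_0>0$ such that $\rho_{x,y}(s)\ge\rho_0$ for all $x,y,s$.
\end{assumption}

Coverage holds if the initial distribution and the transitions have full support. In particular, it holds in Bayesian matrix games.

\begin{theorem}\label{thm:structure}
Fix the states, actions, types and dynamics, subject to Assumption~\ref{ass:cov}. There is a closed semialgebraic set $\mathcal Z\subset\R^D\times\Delta(\Xi)$ of positive codimension with the following property. If $(r,Q)\notin\mathcal Z$, then every target admits a local quadratic response at every point of $Y$.
\end{theorem}

The complement of $\mathcal Z$ is open, dense and of full measure. The difficulty is that the target is chosen optimally. The inequalities $J\ge\ell$ are therefore on the boundary of feasibility in \emph{every} game, and $J-\ell$ is never a generic payoff. Call $p$ a \emph{contact prior} if $u(p)=p\cdot\ell$. If the contact priors span $d$ dimensions, then degeneracies of codimension $d$ can occur for an open set of games.

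Our proof shows that the contacts themselves account for all $d$ codimensions. Only two kinds of attack policy without slack remain. In the first kind, the policy is deterministic and every deviation costs the attacker at first order, so an affine response suffices. In the second, the policy has a single contact prior and a nondegenerate Hessian, and a quadratic response creates quadratic slack around it.

\subsection{Non-Asymptotic Batch Complexity}

\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass:cov} hold, let $(r,Q)\notin\mathcal Z$, and let $\ell$ be a target. There are $C,c>0$ such that the output $\Psi_N$ of Algorithm~\ref{alg} satisfies
\[
\E\,J_\xi(\Psi_N,y)\ge\ell_\xi-Ce^{-cN}\qquad\text{for all }N\ge0,\ \xi\in\Xi,\ y\in Y.
\]
This holds for any defense policies used to collect the batch, even if each is chosen from the earlier trajectories. In particular,
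\[
0\le V_\infty-V_N\le Ce^{-cN}.
\]
\end{theorem}

Summing over $N$ gives an online guarantee.

\begin{corollary}\label{cor:online}
Under the same conditions, let the defender play $\Psi_N$ in episode $N+1$. Against any type $\xi$ and any fixed attack policy, its expected total reward over $T$ episodes is at least $T\ell_\xi-C/(1-e^{-c})$.
\end{corollary}

\section{Examples and Lower Bounds}

Two types are enough to show that these results are sharp. Below, an open set of games means a nonempty open set of pairs $(r,Q)$ for fixed dynamics.

\begin{proposition}\label{prop:lower}
The following bounds hold for all $N\ge1$, with $c>0$ depending on the game.
\begin{enumerate}
\item[(a)] \textbf{Genericity is needed.} In some $2\times2$ Bayesian matrix game, $V_\infty-V_N\ge1/(6\sqrt N)$.
\item[(b)] \textbf{The exponential order is optimal.} On an open set of $3\times2$ Bayesian matrix games, $V_\infty-V_N\ge c\,3^{-N}$.
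\item[(c)] \textbf{Plug-in rules are slow.} On an open set of $2\times2$ Bayesian matrix games, every plug-in rule guarantees at most $V_\infty-c/N$.
\item[(d)] \textbf{Coverage is needed.} On an open set of games with $H=2$ and deterministic transitions, $V_\infty-V_N\ge1/(32N)$.
\end{enumerate}
\end{proposition}

In almost every game of part (c), plug-in adaptation thus needs $\Omega(1/\varepsilon)$ trajectories, while debiased adaptation needs $O(\log\varepsilon^{-1})$.

\section{Conclusion and Future Work}

Optimal meta-Stackelberg adaptation is worth the Aumann--Maschler value. Under coverage, reaching it within $\varepsilon$ takes order $\varepsilon^{-2}$ trajectories in the worst case and $O(\log\varepsilon^{-1})$ generically, and both orders are attained. We leave open whether the generic gap is $O(1/N)$ for every kernel, and how the exponent $c$ scales under random perturbations of the rewards.

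\appendix

\section{Limitations}

\textbf{Scope of the model.} Our games are finite and strictly competitive, and types differ only in their rewards. The results do not cover neural policy classes or hidden attack actions. They rely on the rule, built into meta-SE, that the attacker keeps one policy. If it could switch after the batch, all types could behave identically until then and the batch would carry no information.

\textbf{Nature of the guarantee.} The bounds hold in expectation over the batch, which is the meta-SE objective. The constants depend on the game. We make no claim that the local responses can be precomputed efficiently.

\section{Algorithms}\label{app:algo}

Norms on policies are sup norms unless marked otherwise. Suppose local quadratic responses exist at every point of $Y$. By compactness, there are finitely many responses $(U_i,\chi_i)$, centers $y^i$ and radii $\delta_i>0$ such that the balls $B(y^i,\delta_i)$ cover $Y$ and $B(y^i,3\delta_i)\cap Y\subseteq U_i$. These objects do not depend on $N$.

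\begin{algorithm}[h]
\caption{Debiased meta-adaptation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$ trajectories, the data $(y^i,\delta_i,\chi_i)_i$, and a default policy $\theta$.
\STATE Set $n=\lfloor\rho_0N/(4H+2)\rfloor$. If $n=0$ or some state has fewer than $(2H+1)n$ visits, return $\theta$.
\STATE At each state, split the first $(2H+1)n$ attack actions into consecutive blocks of length $n$. Their empirical distributions define $\hat y^0,\dots,\hat y^{2H}\in Y$.
\STATE Take the first $i$ with $\hat y^0\in B(y^i,\delta_i)$.
\STATE For each $t\le H$ and $s\in S_t$, set $\tilde x_s=\chi_i(\hat y^{2t-1},\hat y^{2t})_s$.
\STATE Return $\tilde x$ if $\tilde x\in X$, and $\theta$ otherwise.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

\subsection{Preliminaries and the Limit Value}

We use two standard facts about finite-horizon MDPs. First, for fixed $y$ the occupancy measures $\mu(s,a)=\rho_{x,y}(s)x_s(a)$, $x\in X$, form a polytope \cite{altman}. Since $J(\cdot,y)$ is linear in $\mu$, the minimax theorem gives
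\begin{equation}\label{eq:minimax}
\max_x\min_\xi\big(J_\xi(x,y)-\ell_\xi\big)=\min_{p\in\Delta(\Xi)}\max_x\ p\cdot\big(J(x,y)-\ell\big).
\end{equation}
This yields the exact responses used above.

Second, let $f$ be a scalar reward, with utility $J^f$ and action-value function $q^{x,y}$. The performance difference identity \cite{kl} states that
\begin{equation}\label{eq:pd}
J^f(x,y')-J^f(x,y)=\sum_s\rho_{x,y'}(s)\sum_{a,b}x_s(a)\,(y'_s-y_s)(b)\,q^{x,y}(s,a,b).
\end{equation}
Replacing $\rho_{x,y'}$ by $\rho_{x,y}$ on the right gives $\partial_yJ^f(x,y)[y'-y]$. The same statements hold with the players exchanged.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Given $(\theta,\Psi)$, put $\ell'_\xi=\min_y\E J_\xi(\Psi,y)$. The law of the batch depends on $y$ but not on $\xi$. Hence $p\cdot\ell'\le\max_xp\cdot J(x,y)$ for all $p$ and $y$. So $p\mapsto p\cdot\ell'$ is an affine minorant of $u$, and $Q\cdot\ell'\le V_\infty$.

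Now take $\theta$ uniform and a plug-in rule, with $\hat y_s$ arbitrary at unvisited states. Every $x$ satisfies $\rho_{x,y}\le(\max_s|A_s|)^H\rho_{\theta,y}$. By \eqref{eq:pd},
\[
J_\xi(x(\hat y),y)\ge\ell_\xi-C\sum_s\rho_{\theta,y}(s)\,\|y_s-\hat y_s\|_1 .
\]
Fix $s$ with $\rho=\rho_{\theta,y}(s)>0$, and let $n_s\sim\mathrm{Bin}(N,\rho)$ count its visits. Given $n_s$, the expected $\ell_1$ error is at most $2\sqrt{|B_s|/(n_s+1)}$. Also $\E[1/(n_s+1)]\le1/(N\rho)$. By Jensen's inequality, each summand has expectation at most $2\sqrt{|B_s|/N}$.
\end{proof}

\subsection{Contact Triples}

Assumption~\ref{ass:cov} is in force until Appendix~\ref{app:lower}. For a target $\ell$, the shifted array $\bar r_\xi=r_\xi-\ell_\xi/H$ has utility $g=J-\ell$. Call an arbitrary array $\bar r\in\R^D$, with utility $g$, \emph{admissible} if $\max_xp\cdot g(x,y)\ge0$ for all $p$ and $y$. By \eqref{eq:minimax}, this means that every $y$ has an $x$ with $g(x,y)\ge0$. Arrays shifted by a target are admissible. For admissible $\bar r$, define
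\[
P(y)=\Big\{p\in\Delta(\Xi):\max_xp\cdot g(x,y)=0\Big\},\qquad E(\bar r)=\operatorname{span}\bigcup_{y\in Y}P(y).
\]
A \emph{contact triple} is a triple $(p,x,y)$ such that
\[
p\in P(y),\qquad g(x,y)\ge0,\qquad p\cdot\partial_yg(x,y)[y'-y]\ge0\ \text{ for all }y'\in Y.
\]

\begin{lemma}\label{lem:triple}
If $p\in P(y)$, then $(p,x,y)$ is a contact triple for some $x$.
\end{lemma}

\begin{proof}
Let $X(y)=\{x:g(x,y)\ge0\}$. Fix $y'$, set $y_t=y+t(y'-y)$, and choose $x_t\in X(y_t)$. Then $p\cdot g(x_t,y_t)\ge0\ge p\cdot g(x_t,y)$. Divide the difference by $t$ and let $t\downarrow0$ along a subsequence on which $x_t$ converges. The limit $x\in X(y)$ satisfies $p\cdot\partial_yg(x,y)[y'-y]\ge0$.

It remains to find one $x$ that works for all $y'$. Every $x\in X(y)$ is optimal in the MDP with reward $p\cdot\bar r$ against $y$. By coverage it is optimal from every state, so $q^{x,y}$ is the same for all $x\in X(y)$. By the derivative form of \eqref{eq:pd}, $p\cdot\partial_yg(x,y)[y'-y]$ is then affine in $y'$ and linear in the occupancy measure of $x$. The occupancy measures of $X(y)$ form a polytope, so the minimax theorem applies.
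\end{proof}

Let $T_x$ be the tangent space of the smallest face of $X$ containing $x$. For each $(s,a)$ with $x_s(a)=0$, the \emph{unused direction} $v_{s,a}$ equals $e_a-x_s$ at $s$ and zero elsewhere. The tangent cone of $X$ at $x$ is $T_x$ plus the cone of unused directions. Define $T_y$ and $v_{s,b}$ in the same way. Coverage lets us write the defender's version of \eqref{eq:pd} as
\begin{equation}\label{eq:pdx}
g(x',y)-g(x,y)=\partial_xg(x,y)[z],\qquad z_s=\frac{\rho_{x',y}(s)}{\rho_{x,y}(s)}\,(x'_s-x_s).
\end{equation}
Thus $x$ maximizes $p\cdot g(\cdot,y)$ if and only if $p\cdot\partial_xg$ vanishes on $T_x$ and is nonpositive on the unused directions. In that case $p\cdot g(\cdot,y)$ is constant on the face of $x$.

We attach the following data to a contact triple. All derivatives are taken at $(x,y)$.
\begin{itemize}
\item $I=\{\xi:g_\xi(x,y)=0\}$ is the set of active types. It contains $\supp p$, and we regard $\R^I$ as a subspace of $\R^\Xi$.
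\item $M(z,h)=M_xz+M_yh$ is the derivative of $g_I$ on $T_x\times T_y$. It satisfies $p\cdot M=0$.
\item $\Lambda$ is the symmetric bilinear form $p\cdot D^2g$ on $T_x\times T_y$. It vanishes on pairs of vectors in $T_x\times\{0\}$.
\item $L=\{\pi\in\R^I:\pi\cdot M_x=0\}$, and $\lambda=\dim L\ge1$.
\item An unused direction is \emph{tight} if $p\cdot Dg$ vanishes on it. There are $\alpha$ tight directions for the defender and $\beta$ for the attacker. Put $\nu=\alpha+|I\setminus\supp p|$.
\end{itemize}
The optimality criterion above gives
\begin{equation}\label{eq:P}
P(y)=\big\{\pi\in L:\ \one\cdot\pi=1,\ \ \pi_\xi\ge0\ (\xi\in I),\ \ \pi\cdot\partial_xg[v_{s,a}]\le0\text{ for all unused }v_{s,a}\big\}.
\end{equation}
This is a polytope in an affine space of dimension $\lambda-1$, and exactly $\nu$ of its inequalities are tight at $p$. We call the triple a \emph{vertex triple} if $p$ is a vertex of $P(y)$. Every vertex triple has
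\begin{equation}\label{eq:vertex}
\nu\ge\lambda-1 .
\end{equation}

\begin{definition}
A vertex triple is \emph{regular} if:
\begin{enumerate}
\item[(R1)] $\nu=\lambda-1$ and $\beta=0$;
\item[(R2)] when $\lambda\ge2$, the policy $y$ is deterministic and $M_x$ is injective;
\item[(R3)] when $\lambda=1$, the restriction of $\Lambda$ to $\ker M$ is nondegenerate.
\end{enumerate}
\end{definition}

\subsection{Genericity of Regular Contacts}

\begin{lemma}\label{lem:jets}
Let $w\in X\times Y$. Among scalar rewards $f$ with $J^f(w)=0$, one can prescribe the derivative $DJ^f(w)$ on $\aff(X\times Y)$ arbitrarily. Alternatively, one can prescribe the value $J^f(w')$ at any one point $w'\ne w$ of $X\times Y$.
\end{lemma}

\begin{proof}
Write $w=(x,y)$. Fix a state $s$ and a vector $\omega\in\R^{A_s}$ with $\omega\cdot x_s=0$. Let $f(s,a,b)=\omega_a$, and let $f=0$ at other states. Then $J^f(x',y')=\rho_{x',y'}(s)\,\omega\cdot x'_s$. This vanishes at $w$ and has derivative $\rho_w(s)\,\omega\cdot dx_s$ there. By coverage, these derivatives and their analogues for the attacker span all covectors. If $x'_s\ne x_s$, we can choose $\omega\cdot x'_s\neq0$ and rescale. The case $y'_s\ne y_s$ is the same.
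\end{proof}

We use the following facts on semialgebraic sets \cite[Chapters 2, 4, 6 and 7]{vdd}. Sets defined by first-order formulas over the real field are semialgebraic. A semialgebraic relation with nonempty fibers has a semialgebraic selection. The domain of a semialgebraic map splits into finitely many $C^1$ manifolds on which the map is $C^1$, compatibly with any finite family of semialgebraic subsets. Images and closures do not increase dimension. A set has dimension at most that of its projection plus the largest dimension of a fiber.

\begin{lemma}[Dimension count]\label{lem:count}
Let $\mathcal B_d$ be the set of admissible $\bar r$ that have $\dim E(\bar r)=d$ and an irregular vertex triple. Then $\dim\mathcal B_d<D-d$.
\end{lemma}

\begin{proof}
The set $\mathcal B_d$ is semialgebraic. Suppose its dimension is at least $D-d$. The vertices of the polytopes $P(y)$ span $E(\bar r)$. By Lemma~\ref{lem:triple}, each $\bar r\in\mathcal B_d$ therefore has vertex triples $(p_j,w_j)$, $j=1,\dots,d$, where $w_j=(x_j,y_j)$, such that the $p_j$ are linearly independent and the first triple is irregular.

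Select these triples semialgebraically. There is a $C^1$ manifold $\mathcal M\subseteq\mathcal B_d$ of dimension at least $D-d$ on which the selection is $C^1$ and the following are constant: the supports of all $p_j,x_j,y_j$, the active types and tight actions of each triple, and the set $G=\{j:w_j=w_1\}$. Fix a point of $\mathcal M$. Dots denote derivatives along a tangent vector $\dot r$, and $J^{\dot r}$ is the utility of the array $\dot r$.

\emph{Step 1: the tangent space.} Differentiating $p_j\cdot g(w_j)=0$ gives
\[
\dot p_j\cdot g(w_j)+p_j\cdot Dg(w_j)[\dot w_j]+p_j\cdot J^{\dot r}(w_j)=0 .
\]
The first term vanishes because $\dot p_j$ is supported on active types. The second vanishes because $\dot w_j\in T_{x_j}\times T_{y_j}$. Hence
\begin{equation}\label{eq:tangent}
p_j\cdot J^{\dot r}(w_j)=0,\qquad j=1,\dots,d.
\end{equation}
These $d$ conditions are independent, as one sees from arrays that are constant for each type. Since $\dim\mathcal M\ge D-d$, \emph{every} solution of \eqref{eq:tangent} is tangent to $\mathcal M$.

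\emph{Step 2: the available perturbations.} Write $w=w_1=(x,y)$ and $k=|G|$. Take any $v\in\R^\Xi$ with $p_j\cdot v=0$ for $j\in G$, and any covectors $\zeta_j$, $j\in G$. We claim that some tangent vector satisfies
\begin{equation}\label{eq:free}
J^{\dot r}(w)=v,\qquad p_j\cdot DJ^{\dot r}(w)=\zeta_j\quad(j\in G).
\end{equation}
Choose vectors $p_j^*$ with $p_i\cdot p_j^*=\delta_{ij}$. By Lemma~\ref{lem:jets}, choose scalar rewards $f_j$ with $J^{f_j}(w)=0$ such that $DJ^{f_j}(w)=\zeta_j$ for $j\in G$, and $J^{f_j}(w_j)=-p_j\cdot v$ for $j\notin G$. The array $\dot r=v/H+\sum_jp_j^*f_j$ has $p_j\cdot J^{\dot r}=p_j\cdot v+J^{f_j}$. It satisfies both \eqref{eq:tangent} and \eqref{eq:free}.

\emph{Step 3: linearization.} The triples with $j\in G$ share $I$, $M$, $L$ and $\lambda$. Put $m=\dim T_x$ and $n=\dim T_y$. Let $W_j$ be spanned by $T_x\times T_y$ and the tight directions of triple $j$, so that $\dim W_j=m+n+\alpha_j+\beta_j$. It is the tangent space of the face obtained by adding the tight actions to the supports, so it is constant on $\mathcal M$.

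The identities $g_I(w)=0$ and $p_j\cdot Dg(w)|_{W_j}=0$, $j\in G$, hold throughout $\mathcal M$. Differentiating them gives
\[
\mathcal L\big(\dot w,(\dot p_j)_{j\in G}\big)=-\Big(J_I^{\dot r}(w),\ \big(p_j\cdot DJ^{\dot r}(w)|_{W_j}\big)_{j\in G}\Big),
\]
where
\[
\mathcal L\big(\eta,(\pi_j)_{j\in G}\big)=\Big(M\eta,\ \big((\pi_j\cdot Dg+p_j\cdot D^2g[\eta,\cdot])|_{W_j}\big)_{j\in G}\Big).
\]
In the domain of $\mathcal L$, the vector $\eta$ lies in $T_x\times T_y$, and $\pi_j$ is supported on $\supp p_j$ and sums to zero. Since $|\supp p_j|=|I|-\nu_j+\alpha_j$, the domain has dimension
\[
m+n+\sum_{j\in G}\big(|I|-\nu_j+\alpha_j-1\big).
\]
By Step 2, the rank of $\mathcal L$ is at least $|I|-k+\sum_{j\in G}(m+n+\alpha_j+\beta_j)$. Subtracting,
\[
\dim\ker\mathcal L\le(k-1)(|I|-m-n)-\sum_{j\in G}(\nu_j+\beta_j).
\]
Rank--nullity for $M_x$ gives $|I|-m=\lambda-\dim\ker M_x$. The last inequality becomes
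\begin{equation}\label{eq:budget}
\dim\ker\mathcal L+(\lambda-k)+(k-1)(n+\dim\ker M_x)+\sum_{j\in G}(\nu_j-\lambda+1)+\sum_{j\in G}\beta_j\le0 .
\end{equation}

\emph{Step 4: conclusion.} The $p_j$, $j\in G$, are independent elements of $L$, so $\lambda\ge k$. Together with \eqref{eq:vertex}, this shows that every term in \eqref{eq:budget} is nonnegative. Hence every term is zero. In particular $k=\lambda$, and the first triple satisfies (R1) and (R2).

Suppose $\lambda=1$. Then $\supp p_1=I$, $W_1=T_x\times T_y$, and $\mathcal L$ is injective. Let $\eta\in\ker M$ be such that $\Lambda(\eta,\cdot)$ vanishes on $\ker M$. Then $\Lambda(\eta,\cdot)=-\pi\cdot M$ for some $\pi\in\R^I$. Since $p_1\cdot M=0$, we may subtract a multiple of $p_1$ to make $\pi$ sum to zero. Now $\mathcal L(\eta,\pi)=0$, so $\eta=0$. This proves (R3). The first triple is thus regular, a contradiction.
\end{proof}

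\subsection{Existence of Local Quadratic Responses}

In the next two lemmas, $\bar r$ is admissible and all its vertex triples are regular. We fix a vertex triple $(p,x,y)$ and construct a local quadratic response at $y$ for the inequalities $g\ge0$. It will satisfy $\chi(y,y)=x$, so the types outside $I$ are handled by continuity.

\begin{lemma}\label{lem:affine}
If $\lambda\ge2$, there is a local quadratic response at $y$, and it can be chosen affine.
\end{lemma}

\begin{proof}
We first show that $x$ is the only policy with $g(x,y)\ge0$. By (R1), exactly $\lambda-1$ inequalities of \eqref{eq:P} are tight at the vertex $p$. They are therefore linearly independent on the ambient affine space. Hence some $p^\circ\in P(y)$ satisfies all inequalities of \eqref{eq:P} strictly.

Let $g(x',y)\ge0$. Then $p^\circ\cdot g(x',y)=0$, which forces $g_I(x',y)=0$. The vector $z$ of \eqref{eq:pdx} lies in the tangent cone and has $\partial_xg_I[z]=0$. Pairing with $p^\circ$ shows that $z$ has no component along an unused direction. So $z\in\ker M_x$, and $x'=x$ by (R2).

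By Lemma~\ref{lem:triple}, every vertex of $P(y)$ now forms a vertex triple with this same $x$. Applying (R1) to each vertex and taking convex combinations gives
\begin{equation}\label{eq:sharp}
\pi\cdot\partial_yg[v_{s,b}]>0\qquad\text{for all }\pi\in P(y)\text{ and all unused }v_{s,b}.
\end{equation}
For each unused $v_{s,b}$, we claim that some $z_{s,b}$ in the tangent cone of $X$ at $x$ satisfies
\[
\partial_xg_I[z_{s,b}]+\partial_yg_I[v_{s,b}]>0\quad\text{in every coordinate.}
\]
Otherwise, separation from the open positive orthant gives $\pi\in\Delta(I)$ with $\pi\cdot(\partial_xg[z]+\partial_yg[v_{s,b}])\le0$ for all $z$ in the cone. Scaling $z$ shows that $\pi\in P(y)$. Taking $z=0$ then contradicts \eqref{eq:sharp}.

Since $y$ is deterministic, $y'-y=\sum y'_s(b)v_{s,b}$, where the sum is over unused pairs. Set
\[
\chi(y',y'')=x+\sum y'_s(b)\,z_{s,b},\qquad\sigma=\sum y'_s(b).
\]
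For $y'\in Y$ near $y$, the increment is a small element of the tangent cone, so $\chi(y',y'')\in X$. Taylor expansion gives $g_I(\chi(y',y'),y')\ge(c\sigma-C\sigma^2)\one$ with $c>0$. This is nonnegative near $y$.
\end{proof}

\begin{lemma}\label{lem:quadratic}
If $\lambda=1$, there is a local quadratic response at $y$.
\end{lemma}

\begin{proof}
By (R1), $p$ is positive on $I$, and $p\cdot Dg$ is strictly negative on the defender's unused directions and strictly positive on the attacker's. Since $L$ is spanned by $p$, the image of $M_x$ is $p^\perp\subseteq\R^I$. This contains the image of $M_y$. Choose linear maps $Z_0:T_y\to T_x$ and $R:\R^I\to T_x$ with
\[
M_xZ_0=-M_y,\qquad M_xR\omega=\omega-(p\cdot\omega)\one .
\]
Define a form $\Lambda_0$ on $T_y$ and a linear map $\Gamma:T_y\to\ker M_x$ by
\[
\Lambda_0(h,h')=\Lambda\big((Z_0h,h),(Z_0h',h')\big),\qquad\langle\zeta,\Gamma h\rangle=\Lambda\big((\zeta,0),(0,h)\big)\quad(\zeta\in\ker M_x).
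\]
The elements of $\ker M$ are the vectors $(Z_0h+\zeta,h)$ with $h\in T_y$ and $\zeta\in\ker M_x$. In these coordinates, $\Lambda$ equals
\begin{equation}\label{eq:form}
\Lambda_0(h,h')+\langle\zeta,\Gamma h'\rangle+\langle\zeta',\Gamma h\rangle .
\end{equation}

\emph{Step 1: $\Lambda_0$ is positive semidefinite on $\ker\Gamma$.} Let $p'\in\Delta(I)$ and $y'\in y+T_y$ range near $(p,y)$. Consider the map
\[
F(p',y')=p'\cdot\partial_xg(x,y')|_{T_x}.
\]
Its derivative at $(p,y)$ sends $(\pi,h)$, where $\one\cdot\pi=0$, to the covector
\[
z\mapsto\pi\cdot M_xz+\Lambda\big((z,0),(0,h)\big).
\]
This derivative is onto. Indeed, suppose $z$ annihilates its image. Then $M_xz$ is a multiple of $\one$ and is orthogonal to $p$, so $M_xz=0$. Moreover $\Lambda((z,0),\cdot)=0$. Hence $z=0$ by (R3).

Let $h\in\ker\Gamma$. The covector $z\mapsto\Lambda((z,0),(0,h))$ vanishes on $\ker M_x$, so it equals $-\pi\cdot M_x$ for some $\pi$. After subtracting a multiple of $p$, we may assume that $\pi$ sums to zero. The implicit function theorem gives a curve $(p_t,y_t)$ in $F^{-1}(0)$ through $(p,y)$ with velocity $(\pi,h)$.

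For small $t$, the derivatives of $p_t\cdot g(\cdot,y_t)$ at $x$ along unused directions stay negative. So $x$ maximizes this function, and admissibility gives $p_t\cdot g(x,y_t)\ge0$. The function $(p',y')\mapsto p'\cdot g(x,y')$ has value and gradient zero at $(p,y)$. Its second derivative along $(\pi,h)$ is therefore nonnegative:
\[
2\pi\cdot M_yh+\Lambda\big((0,h),(0,h)\big)\ge0 .
\]
Finally, $\pi\cdot M_yh=-\pi\cdot M_xZ_0h=\Lambda((Z_0h,0),(0,h))$. The left side thus equals $\Lambda_0(h,h)$.

\emph{Step 2: strict positivity.} Suppose $h\in\ker\Gamma$ and $\Lambda_0(h,h)=0$. By Step 1, $\Lambda_0(h,\cdot)$ vanishes on $\ker\Gamma$. So it equals $-\langle\zeta,\Gamma\,\cdot\,\rangle$ for some $\zeta\in\ker M_x$. By \eqref{eq:form}, the vector $(Z_0h+\zeta,h)$ is $\Lambda$-orthogonal to all of $\ker M$. Then (R3) gives $h=0$. Hence $\Lambda_0$ is positive definite on $\ker\Gamma$.

By compactness of the unit sphere, $\Lambda_0(h,h)+2\kappa\langle\Gamma h,\Gamma h\rangle$ is positive definite on $T_y$ for large $\kappa$ (Finsler's lemma). Put $Z=Z_0+\kappa\Gamma$. For some $c>0$ and all $h\in T_y$,
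\begin{equation}\label{eq:growth}
M(Zh,h)=0,\qquad\Lambda\big((Zh,h),(Zh,h)\big)\ge c\|h\|^2 .
\end{equation}

\emph{Step 3: the response.} Decompose a displacement $v$ in $\aff Y$ linearly as $v=h+o$. Here $o=\sum v_s(b)\,v_{s,b}$ is summed over unused pairs, and $h\in T_y$. Put
\[
z(v)=Zh-R\,\partial_yg_I[o],\qquad\eta(v)=(z(v),v),
\]
\[
\chi(y+v,y+v')=x+z(v)-\tfrac12R\,D^2g_I[\eta(v),\eta(v')] .
\]
This map is affine in each argument and takes values in $x+T_x$. It therefore lies in $X$ for small $v$ and $v'$. Taylor expansion, the definition of $R$, and the first part of \eqref{eq:growth} give
\[
g_I\big(\chi(y+v,y+v),\,y+v\big)=\Big(p\cdot\partial_yg[o]+\tfrac12\,p\cdot D^2g[\eta(v),\eta(v)]\Big)\one+O(\|v\|^3).
\]
Let $y+v\in Y$. The coefficients $v_s(b)$ in $o$ are then nonnegative; call their sum $\sigma$. We have $\|o\|=O(\sigma)$ and $p\cdot\partial_yg[o]\ge c'\sigma$ for some $c'>0$. By \eqref{eq:growth}, the scalar in parentheses is at least
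\[
c'\sigma+\tfrac c2\|h\|^2-O(\sigma\|v\|).
\]
For small $v$ this is at least a positive multiple of $\|v\|^2$, which dominates the remainder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\mathcal Z$ be the closure of the union, over $d=1,\dots,|\Xi|$, of the sets
\[
\big\{(\bar r+\ell/H,\,Q):\ \bar r\in\mathcal B_d,\ \ell\in\R^\Xi,\ Q\in E(\bar r)\cap\Delta(\Xi)\big\}.
\]
By Lemma~\ref{lem:count}, each set has dimension at most $(D-d-1)+|\Xi|+(d-1)=D+|\Xi|-2$. The ambient dimension is $D+|\Xi|-1$, so $\mathcal Z$ has positive codimension.

Let $(r,Q)\notin\mathcal Z$, let $\ell$ be a target, and put $\bar r=r-\ell/H$. Since $u$ is continuous, $Q$ is a finite convex combination $\sum_it_ip_i$ with $t_i>0$ and $\sum_it_iu(p_i)=V_\infty=Q\cdot\ell$. This forces $u(p_i)=p_i\cdot\ell$ for each $i$, so each $p_i$ lies in some $P(y)$. Thus $Q\in E(\bar r)$. By the definition of $\mathcal Z$, all vertex triples of $\bar r$ are regular.

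Take $y\in Y$. If $P(y)=\emptyset$, then \eqref{eq:minimax} gives $x$ with $g(x,y)>0$ in every coordinate, and the constant map $\chi=x$ works. Otherwise, extend a vertex of $P(y)$ to a triple by Lemma~\ref{lem:triple}, and apply Lemma~\ref{lem:affine} or Lemma~\ref{lem:quadratic}.
\end{proof}

\subsection{Proofs: Non-Asymptotic Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By enlarging $C$, we may assume that the block length $n$ is at least $1$. Fix $y$. For each state $s$, draw in advance an independent i.i.d.\ sequence from $y_s$, and let the attacker play its $j$th term on the $j$th visit to $s$. This reproduces the law of the trajectories.

Define $\hat y^0,\dots,\hat y^{2H}$, the index $i$ and the array $\tilde x$ from these sequences, whether or not all their terms are observed. The $\hat y^j$ are independent and have mean $y$. The array $\tilde x$ lies in a bounded subset of $\aff X$ that does not depend on $N$ or $y$.

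Given $\hat y^0$, the layers of $\tilde x$ are independent. Their means are the layers of $\chi_i(y,y)$, because $\chi_i$ is affine in each argument. Since $J$ is affine in each layer,
\begin{equation}\label{eq:unbiased}
\E\big[J(\tilde x,y)\mid\hat y^0\big]=J\big(\chi_i(y,y),y\big).
\end{equation}
Let $\delta=\min_i\delta_i$. Let $\mathcal G$ be the event that every state has at least $\rho_0N/2$ visits and that $\|\hat y^j-y\|<\delta$ for all $j$. Each episode visits $s$ with conditional probability at least $\rho_0$ given the earlier episodes. The Chernoff and Hoeffding bounds give
\[
\Pr(\mathcal G^c)\le|S|\,e^{-\rho_0N/8}+2(2H+1)\sum_s|B_s|\,e^{-2n\delta^2}.
\]
On $\mathcal G$, the policy $y$ and all the $\hat y^j$ lie in $B(y^i,3\delta_i)\cap Y\subseteq U_i$. So on $\mathcal G$ the algorithm returns $\tilde x\in X$, and the right side of \eqref{eq:unbiased} is at least $\ell$. All utilities involved are uniformly bounded. Therefore
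\[
\E J_\xi(\Psi_N,y)\ge\E J_\xi(\tilde x,y)-C'\Pr(\mathcal G^c)\ge\ell_\xi-2C'\Pr(\mathcal G^c).
\]
Since $n$ grows linearly in $N$, this is the claimed bound. Averaging over $Q$ and using Theorem~\ref{thm:limit} gives the statement about $V_N$.
\end{proof}

\subsection{Proofs: Lower Bounds}\label{app:lower}

We prove Proposition~\ref{prop:lower}. A mixed action on two real numbers is identified with its mean.

\begin{proof}[Proof of (a)]
The game is of the same kind as Zamir's example \cite{zamir}, and the argument is Le Cam's two-point method. Let $a,b,\xi\in\{\pm1\}$, let $Q$ be uniform, and set $r_\xi(a,b)=(a+\xi)b$. Then $u(p)=\min_y(|y|+y\,\E_p\xi)=0$, so $V_\infty=0$.

Let $\bar x(y)=\E_y\Psi\in[-1,1]$, and let type $\xi$ play $y=-\xi\delta$ with $\delta=1/(3\sqrt N)$. The defender obtains
\[
-\delta+\tfrac\delta2\big(\bar x(\delta)-\bar x(-\delta)\big)\le-\delta(1-\mathrm{TV}),
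\]
where $\mathrm{TV}$ is the total variation distance between the two batch laws. Their KL divergence is $N\delta\log\frac{1+\delta}{1-\delta}\le3N\delta^2=\frac13$. Pinsker's inequality gives $\mathrm{TV}\le\frac12$.
\end{proof}

\begin{proof}[Proof of (b)]
The defender has actions $\pm1$ and $*$, and the attacker has actions $\pm1$. Take any $Q$ of full support, and any rewards sufficiently close to
\[
r_1(\pm1,b)=\pm b,\quad r_1(*,b)=2b-1,\qquad r_2(\pm1,b)=2-3b,\quad r_2(*,b)=3-3b .
\]
Let $\ell_\xi\approx0$ be the value of game $\xi$. In game 1, the attacker has an optimal strategy $y_1\approx0$. Against it, $*$ pays at most $\ell_1-\frac12$, so an optimal defense $x_1$ avoids $*$. In game 2, the action $*$ dominates the others by at least $\frac12$, and $b=1$ is optimal for the attacker.

Play $x_1$ when $y\le0.6$ and $*$ when $y>0.6$. In each case, the defense is optimal in one game and pays at least $0.1$ in the other. Thus $J\ge\ell$ is always attainable. Since also $u(e_\xi)=\ell_\xi$, we get $V_\infty=Q\cdot\ell$.

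Given a rule, let $t$ be its expected weight on $*$, conditional on all $N$ attack actions being $+1$. Under $y_1$, this event has probability at least $3^{-N}$. Type 1 can therefore hold the defender to $\ell_1-\frac12t\,3^{-N}$. By playing $b=1$, type 2 holds it to $\ell_2-\frac12(1-t)$. The gap is at least $\frac12\min(Q_1,Q_2)\,3^{-N}$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $a\in\{\pm2\}$ and $b\in\{\pm1\}$. Take $Q$ close to $(\frac14,\frac34)$ and rewards close to
\[
r_1(a,b)=a-b+\tfrac23ab,\qquad r_2(a,b)=b-a-\tfrac12ab .
\]
Then $J_1$ strictly increases in $x$ and $J_2$ strictly decreases in $x$. Put $\ell_2=J_2(-2,-1)$, define $\varphi(y)$ by $J_2(\varphi(y),y)=\ell_2$, and put $\ell_1=\min_yJ_1(\varphi(y),y)$. At the displayed rewards,
\[
\varphi(y)=\frac{2y}{2+y},\qquad J_1(\varphi(y),y)=\frac{y^2}{6+3y}.
\]
For nearby rewards, $\varphi$ increases from $\varphi(-1)=-2$ to $\varphi(1)<2$ and has $\varphi''<0$ on $[-1,1]$. The minimum defining $\ell_1$ is attained at some $y_0\approx0$.

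The response $\varphi$ shows that $u(p)\ge p\cdot\ell$ for all $p$. Equality holds at $p=(0,1)$, by taking $y=-1$. It also holds at the prior $p\approx(\frac12,\frac12)$ for which $p\cdot J(\cdot,y_0)$ is constant. Since $Q$ lies strictly between these two priors, $\ell$ is the unique target.

Every exact response satisfies $x(y)\le\varphi(y)$. If type 1 plays $y_0$, then $\hat y$ has mean $y_0$ and variance $(1-y_0^2)/N$. Strong concavity gives $\E\,x(\hat y)\le\varphi(y_0)-c'/N$. So type 1 holds the defender to $\ell_1-c''/N$. Type 2 holds it to $\ell_2$ by playing $-1$.
\end{proof}

\begin{proof}[Proof of (d)]
At the initial state, only the attacker has a choice: stay out or enter. Staying out leads to a state where each player has one action. Entering leads to a state with $a,b\in\{\pm1\}$ and reward $(a+\xi)b+\frac12$, where $\xi\in\{\pm1\}$. All other rewards are zero and $Q$ is uniform. Consider any sufficiently small perturbation of $(r,Q)$.

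Let $\ell_\xi$ be the total reward when type $\xi$ stays out. After entry, matching the sign of the attacker's mean action pays more than $\ell_\xi$ for both types. Hence $u(p)=p\cdot\ell$ and $V_\infty=Q\cdot\ell$.

Let type $\xi$ enter with probability $1/(8N)$ and then play $b=-\xi$. With probability at least $\frac78$, the same for both types, the batch contains no entry. On this event the adapted action $x$ does not depend on the type. In the unperturbed game, the reward after entry is $-\xi x-\frac12$. It averages to $-\frac12$ on this event and never exceeds $\frac12$. Its overall mean is thus at most $-\frac38$.

After the perturbation, the mean reward given entry is at most $Q\cdot\ell-\frac14$, uniformly in $N$ and in the rule. Multiplying by the entry probability gives $V_N\le V_\infty-1/(32N)$.
\end{proof}

\section{Related Works}\label{app:related}

\paragraph{Meta-Stackelberg games.} The equilibrium concept is due to Pan et al.~\cite{pan} and is developed in \cite{li}. Their complexity bounds concern pre-training, and count the samples needed to reach first-order stationarity under gradient adaptation. Ours concern the online batch and the globally optimal rule, so the two sets of bounds measure different things. Arunachaleswaran et al.~\cite{acs} study optimal commitment to a learning algorithm against an opponent of unknown type who may vary its play.

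\paragraph{Repeated games and approachability.} The formula $\vex u$ and the use of a supporting vector $\ell$ come from Aumann and Maschler \cite{am}. The existence of exact responses is Blackwell's condition for approaching an orthant \cite{blackwell}. For matrix games, averaging an approachability strategy over the batch already gives the bound of Theorem~\ref{thm:limit}. The closest fast rates that we know are of order $1/N$. Mannor and Perchet \cite{mp} obtain this order under conditions such as approachability of a polytope in pure actions. Sandomirskiy \cite{sandomirskiy} obtains it for almost-fair games with piecewise constant optimal strategies. Those results allow an opponent who changes strategy, which ours do not. Against the fixed-policy opponent of meta-SE, Theorem~\ref{thm:main} replaces polynomial rates by an exponential one and covers generic Markov games with coverage.

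\paragraph{Commitments observed through samples.} In security games with limited surveillance \cite{an,bhp,ms}, a follower responds to samples of the leader's mixed strategy. The general approximation bounds there are polynomial in $N$. Muthukumar and Sahai \cite{ms} also exhibit an exponentially small effect in a zero-sum example with complete information. In our problem the observer commits, and the observed player has a private type. With a single type our gap is zero, since a minimax policy needs no samples.

\paragraph{Unbiased simulation and genericity.} Estimating a polynomial by products of independent estimates is classical \cite{halmos}. Bernoulli factories \cite{ko,np} extend this idea, and Dughmi et al.~\cite{dhkn} use them to remove sampling error from incentive constraints. Proposition~\ref{prop:lower}(b) rests on the same obstruction as the boundary condition of Keane and O'Brien \cite{ko}. Dimension arguments for generic games go back to \cite{harsanyi,bz}. Generic strict complementarity and quadratic growth in semialgebraic optimization are established in \cite{dil}. Our addition is the count \eqref{eq:budget}, which handles an optimally chosen target with several simultaneous contacts, together with the construction of quadratic responses from it.

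\end{document}
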